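# SHIFT-INVARIANT INSTRUMENTAL VARIABLE REGRESSION: EXACT RECOVERY AND THE MINIMAX COST OF JOINT SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Instrumental variables correct for hidden confounding, but selecting the sample on treatment and outcome invalidates their moment equation. Robust estimators limit the damage from small shifts of this kind. We show that the damage can be removed, whatever the size of the shift. We work in the triangular model with a vector treatment, leaving the structural function, the first stage, and the error density nonparametric. Under confounding, every causal contrast is identified from a sample with arbitrary unknown weights $w(T,Y)r(Z)$ if and only if the error law lies outside one explicit family. Inside that family, which contains the Gaussians, a Lipschitz structural function is still identified up to an affine term. We then determine the cost of a general bounded shift. For an $s$-smooth function of $d$ treatments and a sufficiently smooth first stage, the minimax squared error on a bounded window has order $n^{-2s/(2s+d)}+\rho^2$. Here $\rho$ measures only the interaction between $Z$ and $(T,Y)$ in the log weight. Large and discontinuous selection on treatment and outcome therefore leaves the ordinary regression rate intact.

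## 1 INTRODUCTION

Observational samples are often both confounded and selected. Instrumental variable (IV) regression addresses confounding. Given a treatment $T$, an outcome $Y$, and an instrument $Z$, it learns a structural function $f$ from the conditional moment restriction (CMR)

$$\mathbb E[Y-f(T)\mid Z]=0 .$$

Reweighting the population by a function of $Z$ leaves this equation valid. Reweighting by a function of $(T,Y)$ generally does not.

Anonymous (2027) asks which shifts an IV estimator should guard against, and at what price. That paper controls the response of the moments over a $\chi^2$ ball and computes the radii at which doing so starts to displace the target. Its experiments draw from a triangular model and select on $Z$, on $Y$, or on $(T,Y)$. In the last two cases, the authors observe that controlling sensitivity does not repair the moments. This leaves open whether the shifted data determine the causal function at all.

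We show that they usually do. All three kinds of selection preserve the odds ratio between $Z$ and $(T,Y)$. In a triangular model, this odds ratio determines the causal contrasts, and does so with Lipschitz stability. Our contributions are as follows.

- We show that the CMR alone cannot identify the target under a joint shift, however small (Proposition 1).
- We give a necessary and sufficient condition for identification under arbitrary weights $w(T,Y)r(Z)$, in every dimension (Theorem 1).
- We prove a global bound on structural error that is linear in odds-ratio error (Proposition 3).
- We find the minimax rate in both the sample size and the shift, and attain it without estimating the weights (Theorem 2).

## 2 PRELIMINARIES

We use the additive triangular model with an independent instrument (cf. Newey et al., 1999),

$$T=m(Z)+V\in\mathbb R^d,\qquad Y=f(T)+\varepsilon\in\mathbb R,\qquad (V,\varepsilon)\perp Z. \tag{1}$$

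This is the form of the simulation design in Anonymous (2027, equation 16). The instrument has a positive density on a bounded open cube $\mathcal Z\subset\mathbb R^k$, which may be arbitrarily small. A *model* is a triple $\theta=(f,m,L)$ with the following properties.

- The structural function $f$ is locally Lipschitz.
- The first stage $m$ is $C^2$, and its Jacobian $Dm$ has rank $d$ somewhere.
- The errors have density $\exp L(v,e)$, where $L\in C^\infty(\mathbb R^{d+1})$ has a bounded Hessian.

All three components are unknown. We write

$$F=\nabla_vL,\qquad G=\partial_eL,\qquad H=\nabla_v^2L,\qquad \gamma=\nabla_v\partial_eL .$$

The model is *confounded* if $\gamma\ne0$ on a dense set. For real-analytic $L$, this says exactly that $V$ and $\varepsilon$ are dependent. Under the population law $P_\theta$, the log density of $(T,Y)$ given $Z$ is

$$\ell_\theta(t,y,z)=L\big(t-m(z),\,y-f(t)\big).$$

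A *separable shift* of $P_\theta$ is a probability law

$$dQ=w(T,Y)\,r(Z)\,dP_\theta \tag{2}$$

with positive measurable $w$ and $r$. A weight that depends on $Y-f(T)$ can move the mean of $\varepsilon$ while preserving (1), so the level of $f$ cannot be recovered. Our targets are the causal contrasts $f(t)-f(t')$.

Some structure beyond the CMR is needed to recover them.

**Proposition 1 (Moments can point to the wrong function)** *Take any model with $\mathbb E|\varepsilon|<\infty$ and $\mathbb E\varepsilon=0$, and any $\eta>0$. There are a shift $dQ=w(T,Y)dP_\theta$ with $|w-1|\le\eta$ and a smooth, bounded, nonconstant $\delta$ such that $\mathbb E_Q[Y-f(T)-\delta(T)\mid Z]=0$.*

Thus $Q$ is a slight shift of a valid IV model for $f$, and is itself a valid IV model for $f+\delta$.

## 3 SHIFT-INVARIANT IDENTIFICATION

If $V$ and $\varepsilon$ are independent, the whole outcome density can be absorbed into $w$, and every structural function is compatible with $Q$. Information about $f$ must therefore come from the confounding. Only one kind of confounding fails to supply enough.

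We call the confounding *linear* if there are $u,\beta\in\mathbb R^d$ with $Hu+\gamma\equiv\beta$. Integrating in $v$, and then along the direction $(u,1)$, shows that this is equivalent to

$$L(v,e)=L_0(v-ue)+e\,\beta\cdot v+L_1(e) \tag{3}$$

for some functions $L_0,L_1$. In words, changing $\varepsilon$ only translates and exponentially tilts the law of $V$, both at constant speed.

**Theorem 1 (Identification under arbitrary separable shifts)** *Let $\theta$ be confounded and let $Q$ be any separable shift of $P_\theta$. There is a finite-dimensional space $\mathcal N$ of polynomials, depending only on $L$, such that the following hold.*

*(i) If $Q$ is also a separable shift of a model $\tilde\theta=(\tilde f,\tilde m,\tilde L)$, then $\tilde f-f\in\mathcal N$. In particular, $\tilde f-f$ is affine if both functions are globally Lipschitz.*

*(ii) If the confounding is not linear, $\mathcal N$ consists of the constants. Hence $Q$ identifies every causal contrast.*

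*(iii) If the confounding is linear, $Q$ is also a separable shift of a confounded model for which $\tilde f-f$ is linear and nonzero.*

The main step turns the comparison of two nonlinear models into a linear equation. Hold all but $d$ instrument coordinates fixed, and use $x=m(z)$ as a coordinate on a ball $U\subset\mathbb R^d$. Put $e=y-f(t)$, $\psi(x)=\tilde m(z)$, and $\delta=\tilde f-f$. After allowing for log weights $a$ and $b$, the discrepancy between the models is

$$\Gamma(t,e,x)=L(t-x,e)-\tilde L\big(t-\psi(x),e-\delta(t)\big)-a(t,e)-b(x). \tag{4}$$

Suppose $D\psi$ is invertible. For the $j$th unit vector $\iota_j$, set

$$c=\partial_j\delta,\qquad \nu=(D\psi)^{-1}\iota_j,\qquad \mu=\iota_j-\nu,\qquad X=\partial_{t_j}+c(t)\,\partial_e+\nu(x)\cdot\nabla_x .$$

The field $X$ moves the treatment while fixing both errors of the competing model. It therefore annihilates the $\tilde L$ term, and

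$$X\Gamma=\mu(x)\cdot F+c(t)\,G-A(t,e)-B(x), \tag{5}$$

where $A=Xa$ and $B=Xb$. In equations involving $(t,e,x)$, the derivatives of $L$ are always evaluated at $(t-x,e)$. The identity is exact, so the two models need not be close.

If $\Gamma=0$, taking the gradient of (5) in $x$ and writing $\beta=-\nabla B$ gives

$$H\mu(x)+c(t)\,\gamma=D\mu(x)^\top F+\beta(x). \tag{6}$$

We call a solution $(\mu,c,\beta)$ a *symmetry*. Let $\mathcal K_R$ be the space of distributional solutions on

$$\Omega_R=\mathcal T\times I\times U,\qquad \mathcal T=(-R,R)^d,\quad I=(-R,R).$$

**Proposition 2 (Classification of symmetries)** *Let $L$ be confounded. There are a finite-dimensional space $\mathcal K$ of polynomial triples, depending only on $L$, and a number $R_0=R_0(L,U)$ such that $\mathcal K_R=\mathcal K$ for all $R>R_0$. If $L$ is real-analytic, one may take $R_0=0$. The space $\mathcal K$ contains a triple with $c\neq0$ if and only if the confounding is linear.*

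Let $\mathcal C$ be the space of $c$-components of $\mathcal K$. The space in Theorem 1 is

$$\mathcal N=\{\pi:\ \partial_j\pi\in\mathcal C\ \text{ for } j=1,\dots,d\}. \tag{7}$$

## 4 ROBUSTNESS

We now allow finite samples and shifts that need not be separable. Write $\Lambda^s$ for the Hölder class of order $s$, with $\Lambda^1$ the Lipschitz class. Fix $s\ge1$, $s_1\ge\max\{2,ks/d\}$, and radii $K,K'$. We use only the observations in the window

$$W=\mathcal T\times(-R-K,R+K)\times\mathcal Z .$$

Let $\Theta$ consist of all triples $(\tilde f,\tilde m,\tilde L)$ such that

- $\tilde f$ has $\Lambda^s$ norm at most $K$ on $\mathcal T$;
- $\tilde m$ has $\Lambda^{s_1}$ norm at most $K$ on $\mathcal Z$, and its Jacobian in $(z_1,\dots,z_d)$ has smallest singular value at least $1/K$;
- $\tilde L$ has $\Lambda^{2s}$ norm at most $K'$ on $[-R-2K,R+2K]^{d+1}$.

Throughout this section, we fix the components $m$ and $L$ of a confounded model that meet these bounds, and let $f$ range over its Hölder ball. We take $R>R_0(L,U)$ for the ball $U$ specified in Appendix C. For analytic $L$, any $R>0$ will do. Structural error is

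$$\operatorname{err}(\tilde f,f)=\inf_{\pi\in\mathcal N}\|\tilde f-f-\pi\|_{L^2(\mathcal T)} .$$

Unless the confounding is linear, this is the $L^2$ error up to an additive constant.

Let $\|\cdot\|$ be the $L^2$ norm for the uniform law on $W$. Let $\Pi$ be the orthogonal projection that removes all functions of the form $a(t,y)+b(z)$. Thus $\Pi g$ is the part of a log density $g$ that determines the odds ratio between $Z$ and $(T,Y)$.

**Proposition 3 (Global stability)** *There is a constant $C$ such that, for every $\theta=(f,m,L)$ as above and every $\tilde\theta\in\Theta$,*

$$\operatorname{err}(\tilde f,f)\le C\,\|\Pi(\ell_{\tilde\theta}-\ell_\theta)\| . \tag{8}$$

The proof differentiates the odds ratio, but the resulting bound loses no derivatives.

Suppose that the observations $O_i=(T_i,Y_i,Z_i)$, $i\le n$, are i.i.d. on $W$ with density

$$q\propto\exp(\ell_\theta+\Delta),\qquad |\Delta|\le M,\qquad \|\Pi\Delta\|\le\rho . \tag{9}$$

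The function $\Delta(t,y,z)$ is the log selection weight plus the log density of $Z$. It is unknown and merely measurable. Separable shifts correspond to $\rho=0$. Selection outside $W$ is unrestricted and may remove all observations there.

Our estimator learns to distinguish a pair of observations from the same pair with its instruments exchanged. For a function $g$ on $W$, define

$$S_g(o,o')=g(t,y,z)+g(t',y',z')-g(t,y,z')-g(t',y',z).$$

Let $\Theta_n\subset\Theta$ be a smallest $n^{-s/(2s+d)}$-net in the supremum norm of the three components. We take $\hat f$ to be the first component of

$$\hat\theta\in\arg\min_{\tilde\theta\in\Theta_n}\ \sum_{i\le n/2}\log\Big(1+\exp\big(-S_{\ell_{\tilde\theta}}(O_{2i-1},O_{2i})\big)\Big). \tag{10}$$

**Theorem 2 (The minimax cost of a joint shift)** *For each $M>0$ there is a constant $C$ such that, for all $n\ge2$ and $0\le\rho\le1$,*

$$C^{-1}\big(n^{-\frac{2s}{2s+d}}+\rho^2\big)\ \le\ \inf_{\hat f}\ \sup_{f,\Delta}\ \mathbb E\operatorname{err}(\hat f,f)^2\ \le\ C\big(n^{-\frac{2s}{2s+d}}+\rho^2\big). \tag{11}$$

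*The supremum is over the Hölder ball for $f$ and all $\Delta$ in (9).*

*(i) The estimator (10) attains the upper bound without knowing $m$, $L$, $M$, or $\rho$.*

*(ii) The lower bound holds even when $m$ and $L$ are known. It also holds when $\Delta$ is restricted to the form $a(t,y)+b(t,z)$, or to the form $a(t,y)+b(y,z)$.*

At $\rho=0$, this is the optimal rate for regression without confounding or selection (Stone, 1982). The size of a separable shift affects only the constant, and its roughness does not enter the bound. By part (ii), the separable class cannot be enlarged by letting the instrument interact with the treatment alone, or with the outcome alone. Either interaction already incurs the full cost $\rho^2$.

Appendix A proves Proposition 1 and both theorems. Appendices B and C prove Propositions 2 and 3.

## 5 RELATED WORK

Distributional approaches to IV regression work in a neighborhood of the data distribution (Kremer & Schölkopf, 2024; Qu & Kwon, 2024; Anonymous, 2027). The target-preservation results of Anonymous (2027) assume that the reference law satisfies the CMR at the true function. We address the case in which a shift has already broken it.

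Without selection, triangular models admit regression rates (Newey et al., 1999; Sunada, 2026). The advantage of (11) over ill-posed IV rates comes from that structure. Our contribution is that the rate survives unknown selection. Moving the treatment and the instrument together while fixing the errors is an idea from Chesher (2003). We apply it to the competing model, which is what makes (5) linear.

The invariance of odds ratios under selection is classical, and Bareinboim & Pearl (2012) characterize it graphically. Elwert & Segarra (2020) compute the bias of IV under selection in linear Gaussian models. D'Haultfœuille (2010) corrects for selection with an instrument that is also observed for unselected units.

The closest results use structure in the population law to undo selection. Evans & Didelez (2015) obtain generic identification in discrete models. Zhang et al. (2016) study additive noise models selected on the outcome, and Qiu et al. (2026) study binary treatments under more general selection. Both of the latter exclude hidden confounding. We know of no earlier necessary and sufficient condition, or minimax rate, for nonparametric IV regression under unknown joint selection.

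Several tools are borrowed. The loss in (10) is the pairwise conditional likelihood of Kalbfleisch (1978) and Liang & Qin (2000). The reduction to exponential polynomials is standard (Anselone & Korevaar, 1964). Appendix C follows the compactness proof of Korn's inequality (Duvaut & Lions, 1976). Lower bounds from finely randomized nuisance functions appear in Robins & Ritov (1997).

## 6 EXAMPLES

**Gaussian errors.** Correlated Gaussian errors satisfy (3) with $\beta=0$ and $u=\operatorname{Cov}(V,\varepsilon)/\operatorname{Var}(\varepsilon)$. Under separable shifts, a Lipschitz $f$ is identified up to an affine term, and its slope is not identified.

**A linear control function.** Let $d=1$ and $\varepsilon=\vartheta V+\eta$, with $\vartheta\ne0$ and $\eta\perp V$. In terms of the log densities $L_V$ and $L_\eta$,

$$Hu+\gamma=uL_V''(v)+\vartheta(u\vartheta-1)L_\eta''(e-\vartheta v).$$

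This is constant for some $u$ exactly when $V$ or $\eta$ is Gaussian. A confounded model of this form is therefore identified exactly when both are non-Gaussian.

**Student errors.** Every multivariate Student law is confounded and has a bounded Hessian, and $\nabla L\to0$ at infinity. Under (3), $u\cdot F+G$ would equal $\beta\cdot v$ plus a function of $e$, and so would vanish. Then $L$ would be constant along lines, which it is not. All contrasts are identified, for any dimension and scale matrix.

**Perturbations.** Take any $L$ and any nonzero $\chi\in C_c^\infty(\mathbb R^{d+1})$. The $d+1$ first partial derivatives of $\nabla_v\chi$ are linearly independent modulo constants. The corresponding centered Gram determinant for $L+\tau\chi$, on a large ball, is thus a nonzero polynomial in $\tau$. Linear confounding occurs for at most finitely many $\tau$.

**An unbounded Hessian.** Let $d=1$ and $\varepsilon=\exp(V)+\eta$, with $\eta$ independent and standard Gaussian. Replacing $f(t)$ by $f(t)+\exp(-t)$ changes $\ell_\theta$ by a function of $(t,y)$ minus $\exp(-m(z))$. Theorem 1 would therefore fail without a tail condition.

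## 7 CONCLUSION

In a confounded triangular model, selection on treatment and outcome leaves all causal contrasts identified unless the confounding is linear. Only the interaction of a shift with the instrument affects the minimax rate.

These guarantees require an independent continuous instrument and additive equations. Their constants depend on the error law and are not uniform near independence or linear confounding. The estimator searches a large net. Efficient computation, adaptation to smoothness, and confidence sets remain open.

## A PROOFS OF THE MAIN RESULTS

Constants $C$ may change from line to line. The Hessian bound implies that $\nabla L$ grows at most linearly. It also has the following consequence.

**Lemma 1 (No linear directions)** *There is no line on which $L$ is a linear function plus a bounded function. In particular, $1,F_1,\dots,F_d$ are linearly independent.*

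**Proof.** By Taylor's formula, the average of $L$ over the unit ball around $\xi$ is at least $L(\xi)-C$. Jensen's inequality gives $\exp L(\xi)\le C\int_{|\xi'-\xi|\le1}\exp L(\xi')\,d\xi'$, which tends to zero as $|\xi|\to\infty$. Hence $L\to-\infty$ at both ends of every line, which proves the first claim. If $u\cdot F$ were constant with $u\neq0$, then $L$ would be linear in the direction $(u,0)$. ∎

**Proof of Proposition 1.** Fix a nonzero $\omega\in\mathbb R^d$. The functional $g\mapsto\mathbb E[\exp(i\omega\cdot V)g(\varepsilon)]$ is integration against an $L^1$ function, so evaluation at zero is not a multiple of it. Its kernel therefore contains a complex $g\in C_c^\infty(\mathbb R)$ with $g(0)=1$. Set

$$h(t,e)=e+\tau\operatorname{Re}\{\exp(i\omega\cdot t)g(e)\}.$$

By (1), $\mathbb E[h(T,\varepsilon)\mid Z]=0$. Also $|\partial_eh-1|\le C\tau$. For small $\tau>0$, the function $h(t,\cdot)$ thus has a unique zero $\delta(t)$, which is smooth and bounded in $t$. Its sign is opposite to that of $h(t,0)=\tau\cos(\omega\cdot t)$, so $\delta$ is nonconstant.

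The ratio $w_0=h(t,e)/(e-\delta(t))$, extended by continuity, lies within $C\tau$ of one. Take $w=w_0/\mathbb Ew_0$ with $e=y-f(t)$. Then $\mathbb E[w\,(\varepsilon-\delta(T))\mid Z]=0$, and $|w-1|\le\eta$ for small $\tau$. ∎

**Proof of Theorem 1.** For (i), equality of the two expressions for the density of $Q$ gives $S_{\ell_\theta-\ell_{\tilde\theta}}=0$ almost everywhere. By continuity, this holds everywhere. Fixing the second observation gives

$$\ell_\theta-\ell_{\tilde\theta}=a(t,y)+b(z),$$

with $a$ locally Lipschitz and $b\in C^2$.

By the inverse function theorem, $x=m(z)$ is a $C^2$ coordinate on a $d$-dimensional slice of $\mathcal Z$, for $x$ in a neighborhood of a closed ball $\bar U$. On this slice, $\Gamma=0$ in (4). If $D\psi(x)h=0$, differentiating (4) in $x$ along $h$ shows that $h\cdot F$ is constant. Lemma 1 gives $h=0$, so $D\psi$ is invertible.

Equation (5) now holds almost everywhere with left side zero, and $(\mu,\partial_j\delta,-\nabla B)\in\mathcal K_R$ for every $R$. Proposition 2 gives $\partial_j\delta\in\mathcal C$ for every $j$, so $\delta\in\mathcal N$. A globally Lipschitz polynomial is affine. This proves (i). If the confounding is not linear, then $\mathcal C=\{0\}$, which proves (ii).

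For (iii), assume (3). If $\beta=0$, choose any $p\ne0$ with $u\cdot p\ne1$. Otherwise choose $p=-\tau\beta$ for a small $\tau>0$. Then $J=I_d-up^\top$ is invertible. The matrix $N=p\beta^\top J$ is either zero or $-\tau(1+\tau u\cdot\beta)\beta\beta^\top$, so it is symmetric and negative semidefinite. Define

$$\tilde f(t)=f(t)+p\cdot t,\qquad \tilde m=J^{-1}m,\qquad \tilde L(\tilde v,\tilde e)=L(J\tilde v,\tilde e)+\tfrac12\tilde v^\top N\tilde v+\text{const}.$$

The function $\exp\tilde L$ is integrable, so a suitable constant makes this a confounded model.

With $x=m(z)$, the two sets of errors satisfy $\tilde e=e-p\cdot t$ and $J\tilde v-u\tilde e=v-ue$. Modulo functions of $(t,y)$ and functions of $z$, equation (3) gives

$$L(v,e)-L(J\tilde v,\tilde e)\equiv-(p\cdot t)(\beta\cdot x)=-t^\top NJ^{-1}x\equiv\tfrac12\tilde v^\top N\tilde v .$$

Hence $\ell_\theta-\ell_{\tilde\theta}=a(t,y)+b(z)$, and the two models have the same separable shifts. ∎

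**Proof of Theorem 2, upper bound.** We have $S_g=S_{\Pi g}$. For two independent uniform points of $W$, the four terms of $S_{\Pi g}$ are orthogonal, so their sum has second moment $4\|\Pi g\|^2$. The density $q$ is bounded above and below uniformly over (9). Therefore

$$\mathbb E\,S_g(O_1,O_2)^2\asymp\|\Pi g\|^2 . \tag{12}$$

Write $S^*=S_{\ell_\theta+\Delta}$, $\tilde S=S_{\ell_{\tilde\theta}}$, and $\varphi(x)=\log(1+\exp(-x))$. Define the excess risk $\mathcal E(\tilde\theta)=\mathbb E[\varphi(\tilde S)-\varphi(S^*)]$.

Exchanging the instruments changes the signs of $S^*$ and $\tilde S$, and multiplies the density of the pair by $\exp(-S^*)$. Averaging over the exchange shows that $\mathcal E(\tilde\theta)$ is the expected Kullback–Leibler divergence between Bernoulli laws with logits $S^*$ and $\tilde S$. These logits are uniformly bounded, so (12) gives

$$\mathcal E(\tilde\theta)\asymp\mathbb E(\tilde S-S^*)^2\asymp\|\Pi(\ell_{\tilde\theta}-\ell_\theta-\Delta)\|^2. \tag{13}$$

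Since $\varphi$ is Lipschitz, the loss difference is bounded and has second moment at most $C\mathcal E(\tilde\theta)$. Let $\hat{\mathcal E}(\tilde\theta)$ be its average over the $\lfloor n/2\rfloor$ independent pairs. By Bernstein's inequality and a union bound, with probability at least $1-2\exp(-\tau)$,

$$|\hat{\mathcal E}(\tilde\theta)-\mathcal E(\tilde\theta)|\le\tfrac12\mathcal E(\tilde\theta)+C(\log|\Theta_n|+\tau)/n\qquad\text{for all }\tilde\theta\in\Theta_n .$$

As $\hat\theta$ minimizes $\hat{\mathcal E}$, integrating the tail yields

$$\mathbb E\,\mathcal E(\hat\theta)\le3\min_{\Theta_n}\mathcal E+C(1+\log|\Theta_n|)/n. \tag{14}$$

Put $\epsilon=n^{-s/(2s+d)}$. A $\Lambda^\alpha$ ball on a cube in $\mathbb R^p$ has supremum-norm entropy at most $C\epsilon^{-p/\alpha}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Both $k/s_1$ and $(d+1)/(2s)$ are at most $d/s$. Hence $\log|\Theta_n|\le C\epsilon^{-d/s}=Cn\epsilon^2$.

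The map $\tilde\theta\mapsto\ell_{\tilde\theta}$ is Lipschitz in supremum norm, so (13) gives $\min_{\Theta_n}\mathcal E\le C(\epsilon^2+\rho^2)$. Combining (13), (14), and the triangle inequality,

$$\mathbb E\|\Pi(\ell_{\hat\theta}-\ell_\theta)\|^2\le C(\epsilon^2+\rho^2).$$

Proposition 3 completes the proof. ∎

**Proof of Theorem 2, lower bound.** We bound the risk below by each term separately. Fix a nonzero smooth $\phi$, compactly supported in $\mathcal T$, that is orthogonal to all polynomials up to the largest degree in $\mathcal N$. A high derivative of a bump function will do.

*The sampling term.* Take $\Delta=0$ and $h\asymp n^{-1/(2s+d)}$. Place $N_h\asymp h^{-d}$ disjointly supported copies $\phi((t-t_j)/h)$ in $\mathcal T$, with $N_h\ge8$. For a binary vector $\omega$, let

$$f_\omega=\kappa h^s\sum_j\omega_j\,\phi\big((t-t_j)/h\big).$$

For small fixed $\kappa$, these functions lie in the Hölder ball. They are orthogonal to $\mathcal N$. The Varshamov–Gilbert lemma supplies at least $2^{N_h/8}$ of them with pairwise error at least $C^{-1}\kappa h^s$.

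Their normalized densities satisfy $|\log(q_\omega/q_0)|\le C\kappa h^s$. The $n$-sample Kullback–Leibler divergences are therefore at most $Cn\kappa^2h^{2s}\le C\kappa^2N_h$. For small $\kappa$, the multiple-testing bound (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5) gives risk at least a constant times $h^{2s}$.

*The shift term.* Let $\rho>0$, $f_0=0$, and $f_1=\tau\phi$, where $\tau=\kappa_1\rho$ for a small constant $\kappa_1$. Write $\ell_0,\ell_1$ for the corresponding log densities.

The function $\exp(\ell_1-\ell_0)-1$ is smooth in $(t,y,x)$, where $x=m(z)$. Each of its derivatives is $O(\tau)$ on compact sets. Multiply it by a smooth cutoff in $x$ equal to one on $m(\mathcal Z)$, and expand in a real Fourier series in $x$. The coefficients decay rapidly and uniformly in $(t,y)$. On $W$ we obtain

$$\exp(\ell_1-\ell_0)=1+C_0\tau\sum_jp_j\,g_j(t,y)\,h_j(z),$$

where $(p_j)$ is a probability vector, $|g_j|,|h_j|\le1$, and $C_0$ does not depend on $\tau$.

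Divide the range of $t_1$ into $N$ equal cells. Independently for each cell, draw an index $J\sim(p_j)$ and a uniform sign $\sigma$. On that cell, set

$$w=1+\kappa\sigma g_J(t,y),\qquad r=1+(C_0\tau/\kappa)\,\sigma h_J(z),\qquad \Delta=\log w+\log r .$$

Choose $\kappa$ so that $|\log w|\le M/2$. Then choose $\kappa_1$ so that $|\log r|\le\min\{M/2,\rho\}$. Globally, $w$ is a function of $(t,y)$ and $r$ is a function of $(t,z)$. Since $\Pi\log w=0$, every realization satisfies (9).

Pointwise, $\mathbb E[wr]=\exp(\ell_1-\ell_0)$. The normalizer $\int_Wwr\exp\ell_0$ is bounded away from zero, has mean $\int_W\exp\ell_1$, and has variance $O(1/N)$.

Fix $n$ and let $N\to\infty$. Almost every sample eventually has its points in distinct cells, where the weights are independent. The $n$-sample density under $(f_0,\Delta)$, averaged over $\Delta$, thus converges almost everywhere to the density under $(f_1,0)$. By Scheffé's lemma, it converges in total variation.

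Every estimate satisfies $\operatorname{err}(\hat f,f_0)^2+\operatorname{err}(\hat f,f_1)^2\ge\frac12\operatorname{err}(f_1,f_0)^2$. Integrating against the smaller of the two densities, and letting $N\to\infty$, bounds the maximal risk below by

$$\tfrac14\operatorname{err}(f_1,f_0)^2=\tfrac14\kappa_1^2\rho^2\|\phi\|_{L^2(\mathcal T)}^2 .$$

Dividing the range of $y$ instead makes $r$ a function of $(y,z)$ and gives the same bound. ∎

## B CLASSIFICATION OF SYMMETRIES

We first construct test functions that isolate $\beta$ and $D\mu$. Let $\Phi=(1,F^\top)^\top$. By Lemma 1, its values at some $d+1$ points are linearly independent. For all large $R$ and every $x\in\bar U$, the components of $\Phi(t-x,e)$ are therefore linearly independent on $\mathcal T\times I$. For analytic $L$, this holds for every $R>0$. We choose $R_0$ so that it holds whenever $R>R_0$.

By compactness of $\bar U$, there is a nonnegative $\zeta\in C_c^\infty(\mathcal T\times I)$ such that $\Sigma(x)=\int\zeta\Phi\Phi^\top dt\,de$ is invertible on $\bar U$. Put $\eta=\zeta\,\Sigma(x)^{-1}\Phi$. This function is smooth up to the boundary of $U$, and $\int\Phi\eta^\top dt\,de$ is the identity. Hence

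$$[\,\beta,\ D\mu^\top](x)=\int\big(\beta+D\mu^\top F\big)\,\eta^\top dt\,de. \tag{15}$$

**Proof of Proposition 2.**

*Step 1: finite dimension.* Suppose a smooth symmetry has $\mu$, $D\mu$, and $\beta$ all zero at the center $x_0$ of $U$. Then (6) gives $c(t)\gamma(t-x_0,e)=0$, and confounding forces $c=0$. Equations (6) and (15) now give $|D\mu|+|\beta|\le C|\mu|$. Gronwall's inequality along rays from $x_0$ yields $\mu=\beta=0$. Smooth symmetries thus form a space of dimension at most $d^2+2d$. The same holds after shrinking $\mathcal T$ and $U$ slightly.

The coefficients of (6) are unchanged when $t$ and $x$ are translated together. Convolving all three components with one mollifier therefore turns a distributional symmetry into a smooth one on a slightly smaller domain. A finite linearly independent family remains independent under sufficiently fine mollification and slight restriction. Hence $\dim\mathcal K_R\le d^2+2d$.

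*Step 2: extension.* By the same invariance, $\mathcal K_R$ is preserved by the commuting maps

$$\partial_j:(\mu,c,\beta)\mapsto(\partial_j\mu,\partial_jc,\partial_j\beta).$$

A basis of $\mathcal K_R$ thus solves a first-order system with constant coefficients in each coordinate. Its components are exponential polynomials and extend uniquely, as such, to $\mathbb R^d$.

Viewed in this way, the finite-dimensional spaces $\mathcal K_R$ decrease as $R$ grows. They therefore equal a fixed space $\mathcal K$ for large $R$, and we enlarge $R_0$ accordingly. Each element of $\mathcal K$ satisfies

$$H(v,e)\mu(x)+c(v+x)\gamma(v,e)=D\mu(x)^\top F(v,e)+\beta(x) \tag{16}$$

for all $(v,e)$ and all $x\in U$. Both sides are analytic in $x$, so (16) holds for all $x\in\mathbb R^d$. Thus $\mathcal K$ is the space of global exponential-polynomial solutions, and depends only on $L$. If $L$ is analytic, the identity theorem gives $\mathcal K_R=\mathcal K$ for every $R>0$.

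*Step 3: all symmetries are polynomial.* If not, the maps $\partial_j$ have a joint eigenvector in the complexification of $\mathcal K$, with eigenvalue $\lambda=\alpha+i\omega\in\mathbb C^d\setminus\{0\}$. It has the form

$$\mu=u\exp(\lambda\cdot x),\qquad c=c_0\exp(\lambda\cdot t),\qquad \beta=\beta_0\exp(\lambda\cdot x),$$

where dot products are bilinear. By (16), $(u,c_0)\neq0$, and we may scale so that $c_0\in\{0,1\}$. At $x=0$, equation (16) reads

$$\nabla_v\big[\exp(-\lambda\cdot v)\,u\cdot F+c_0G\big]=\beta_0\exp(-\lambda\cdot v).$$

The right side is a gradient only if $\beta_0=-b\lambda$ for some $b\in\mathbb C$. Integration then gives a smooth complex function $a(e)$ with

$$u\cdot F-b+\exp(\lambda\cdot v)\big(c_0G-a(e)\big)=0. \tag{17}$$

If $\alpha\ne0$, the linear growth of $F$ implies

$$a(e)=\lim_{\tau\to\infty}c_0\,G(\tau\alpha,e). \tag{18}$$

We rule out three cases.

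*Case $c_0=0$.* By (18), either $a=0$ or $\alpha=0$. Multiply the eigenvector by a phase so that $\operatorname{Re}u\ne0$. By the real part of (17), the derivative of $L$ along a line with direction $(\operatorname{Re}u,0)$ is a constant plus a sinusoid. This contradicts Lemma 1.

*Case $c_0=1$ and $\omega\ne0$.* Write $a=a_1+ia_2$. By (18), either $\alpha=0$ or $a_2=0$. Choose $\vartheta$ so that $u_1=\operatorname{Re}(\exp(i\vartheta)u)$ is orthogonal to $\omega$. Set $b_1=\operatorname{Re}(\exp(i\vartheta)b)$ and $\varphi=\omega\cdot v+\vartheta$. Multiplying (17) by $\exp(i\vartheta)$ and taking real parts gives

$$u_1\cdot F-b_1+\exp(\alpha\cdot v)(G-a_1)\cos\varphi+a_2\sin\varphi=0.$$

On the hyperplanes $\varphi=\pm\pi/2$, this reduces to $u_1\cdot F=b_1\mp a_2(e)$. These hyperplanes are parallel to $u_1$, so Lemma 1 forces $u_1=0$. The two signs then give $b_1=a_2=0$. It follows that $G=a_1(e)$ everywhere. Thus $\gamma=0$, contradicting confounding.

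*Case $c_0=1$ and $\omega=0$.* Here $\alpha\ne0$. Taking real parts, we may assume that $u$, $b$, and $a$ are real. Let $g=G-a(e)$, so that $\nabla_vg=\gamma$. Differentiating (17) in $e$ gives

$$u\cdot\nabla_vg+\exp(\alpha\cdot v)\,\partial_eg=0.$$

Hence $g\circ\Psi_\tau=g$ for the flow

$$\Psi_\tau(v,e)=\big(v+\tau u,\ e+h_\tau(v)\big),\qquad h_\tau(v)=\int_0^\tau\exp\big(\alpha\cdot(v+\sigma u)\big)\,d\sigma .$$

Differentiating this invariance in $e$ gives $(\partial_eg)\circ\Psi_\tau=\partial_eg$. Differentiating it in $v$ then gives

$$\gamma\circ\Psi_\tau+\alpha\,h_\tau\,\partial_eg=\gamma .$$

The field $\gamma$ is bounded, while $h_\tau(v)$ is unbounded over $\tau\in\mathbb R$. Therefore $\partial_eg=0$. So $g$ depends only on $v$, and $g(v+\tau u)=g(v)$. Equation (17) becomes

$$u\cdot F(v+\tau u,e)=b-\exp(\tau\,\alpha\cdot u)\exp(\alpha\cdot v)\,g(v).$$

Linear growth forces the right side to be constant in $\tau$, so Lemma 1 gives $u=0$. Then $g=b\exp(-\alpha\cdot v)$, and linear growth gives $b=0$. Again $\gamma=0$, a contradiction.

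*Step 4: polynomial symmetries.* Suppose some element of $\mathcal K$ has $c\ne0$. After differentiating and rescaling, we obtain an element with $c=1$. We claim that its component $\mu$ is constant.

Otherwise, differentiating further if necessary, we obtain an element with $c$ constant and $\mu$ of degree exactly one. Pick $j$ with $u'=\partial_j\mu\ne0$. Since $H$ and $\gamma$ are bounded, row $j$ of (16) at $x=0$ shows that $u'\cdot F$ is bounded. Differentiating (16) in $x_j$ shows that $\nabla_v(u'\cdot F)=Hu'$ is a constant vector. Boundedness forces this vector to vanish. Then $L$ is linear in the direction $(u',0)$, contradicting Lemma 1.

Thus $\mu$ is a constant $u$, and (16) says that $Hu+\gamma$ is constant. The confounding is linear. Conversely, linear confounding provides the symmetry $(u,1,\beta)$. ∎

## C FROM ODDS-RATIO ERROR TO STRUCTURAL ERROR

Write $\|\cdot\|_{-j}$ for the norm of $\mathsf H^{-j}$, the dual of the Sobolev space $\mathsf H^j_0$, on the relevant domain. We use two standard facts on bounded Lipschitz domains. The inclusions $L^2\subset\mathsf H^{-1}\subset\mathsf H^{-2}$ are compact. Nečas's inequality (see Amrouche & Girault, 1994) states that, for $j\in\{0,1\}$ and $g\in\mathsf H^{-j}$,

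$$\|g\|_{-j}\le C\big(\|g\|_{-j-1}+\|\nabla g\|_{-j-1}\big). \tag{19}$$

Together they imply that $\nabla:L^2\to(\mathsf H^{-1})^d$ has closed range.

**Lemma 2 (Approximate symmetries)** *Let $L$ be confounded and $R>R_0$. For Lipschitz $\mu,B$ and bounded measurable $c,A$, put $\Xi=\mu(x)\cdot F+c(t)G-A(t,e)-B(x)$ on $\Omega_R$. Then*

$$\inf_{c_0\in\mathcal C}\|c-c_0\|_{-1}\le C\,\|\Xi\|_{-1},$$

*where $C$ depends only on $L$, $U$, and $R$.*

**Proof.** With $\beta=-\nabla B$, differentiation gives

$$\beta+D\mu^\top F=H\mu+c\gamma+\nabla_x\Xi. \tag{20}$$

Insert (20) into (15) and pair with a test function $\phi\in C_c^\infty(U)$. The term in $\mu$ is at most $C\|\mu\|_{-2}\|\phi\|_{\mathsf H^2}$. The term in $c$ is at most $C\|c\|_{-1}\|\phi\|_{L^2}$, because $\eta$ is smooth and compactly supported in $t$. After integration by parts in $x$, the last term is at most $C\|\Xi\|_{-1}\|\phi\|_{\mathsf H^2}$. Therefore

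$$\|\beta\|_{-2}+\|D\mu\|_{-2}\le C\big(\|\mu\|_{-2}+\|c\|_{-1}+\|\Xi\|_{-1}\big). \tag{21}$$

Next fix a nonzero, nonnegative $\chi\in C_c^\infty(I\times U)$, and set

$$\kappa(t,e,x)=\frac{\chi\,\gamma}{\int\chi|\gamma|^2\,de\,dx}.$$

Confounding makes the denominator positive for every $t\in\bar{\mathcal T}$, so $\kappa$ is smooth. Taking the dot product of (20) with $\kappa$ and integrating over $(e,x)$ gives $c=c'+c''$, where

$$c'=\int\kappa\cdot(\beta+D\mu^\top F-H\mu)\,de\,dx,\qquad c''=\int\Xi\,\operatorname{div}_x\kappa\ de\,dx .$$

Because $\kappa$ is compactly supported in $(e,x)$,

$$\|c'\|_\infty\le C\big(\|\beta\|_{-2}+\|D\mu\|_{-2}+\|\mu\|_{-2}\big),\qquad \|c''\|_{-1}\le C\|\Xi\|_{-1}. \tag{22}$$

For $(\mu_0,c_0,\beta_0)\in\mathcal K$, the $x$-gradient of $\mu_0\cdot F+c_0G$ is $-\beta_0(x)$. That function thus has the form $A_0(t,e)+B_0(x)$. We can therefore subtract any symmetry from $(\mu,c)$ and adjust $A,B$ so that $\Xi$ is unchanged. So assume that $(\mu,c)$ is orthogonal to every such $(\mu_0,c_0)$ in $\mathsf H^{-2}(U)^d\times\mathsf H^{-1}(\mathcal T)$. It suffices to prove

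$$\|\mu\|_{-2}+\|c\|_{-1}\le C\|\Xi\|_{-1}.$$

If this fails, there is a sequence satisfying the orthogonality condition with $\|\mu_i\|_{-2}+\|c_i\|_{-1}=1$ and $\|\Xi_i\|_{-1}\to0$. By (21) and (19), $\mu_i$ is bounded in $\mathsf H^{-1}$ and $\beta_i$ is bounded in $\mathsf H^{-2}$. By (22), $c_i$ is the sum of a sequence bounded in $L^2$ and a sequence tending to zero in $\mathsf H^{-1}$.

Along a subsequence, $(\mu_i,c_i)$ therefore converges strongly in $\mathsf H^{-2}\times\mathsf H^{-1}$, and $\beta_i$ converges weakly. Passing to the limit in (20) gives an element of $\mathcal K_R=\mathcal K$. Its pair $(\mu,c)$ has norm one and is orthogonal to itself, a contradiction. ∎

**Proof of Proposition 3.** Write $z'=(z_{d+1},\dots,z_k)$. By the inverse function theorem, there are balls $U$ and $U'$ such that $(x,z')=(m(z),z')$ is a $C^2$ coordinate system on part of $\mathcal Z$, ranging over a neighborhood of $\bar U\times\bar U'$. This choice depends only on $m$. If $k=d$, omit $z'$.

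Fix $z'\in U'$, and express $\Pi(\ell_\theta-\ell_{\tilde\theta})$ in the coordinates $(t,e,x)\in\Omega_R$. These points lie in $W$ because $|f|\le K$. The result has the form (4), with $a$ and $b$ given by averages of $\ell_\theta-\ell_{\tilde\theta}$. In particular, $\Gamma$, $a$, and $\nabla b$ are Lipschitz.

The definition of $\Theta$ makes $D\psi$ invertible. It also bounds $\|c\|_\infty$, $\|\nu\|_\infty$, and the Lipschitz constant of $\nu$, uniformly in $f$, $\tilde\theta$, and $z'$. For $\phi\in C_c^\infty(\Omega_R)$, integration by parts gives

$$\Big|\int\phi\,X\Gamma\Big|=\Big|\int\Gamma\,\big(X\phi+\phi\operatorname{div}\nu\big)\Big|\le C\|\Gamma\|_{L^2(\Omega_R)}\|\phi\|_{\mathsf H^1}.$$

No derivative of $c$ appears, since $c$ does not depend on $e$. By (5) and Lemma 2,

$$\inf_{c_0\in\mathcal C}\|\partial_j\delta-c_0\|_{-1}\le C\|\Gamma\|_{L^2(\Omega_R)},\qquad j=1,\dots,d. \tag{23}$$

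The range of the gradient is closed and $\mathcal C^d$ is finite-dimensional, so their sum is closed. By (7), the induced map $L^2(\mathcal T)/\mathcal N\to(\mathsf H^{-1})^d/\mathcal C^d$ is injective. Having closed range, it is bounded below. Thus (23) gives

$$\operatorname{err}(\tilde f,f)^2\le C\|\Gamma\|_{L^2(\Omega_R)}^2 .$$

Finally, integrate over $z'\in U'$ and return to the variables $(t,y,z)$. The change from $e$ to $y$ has Jacobian one, and the change from $(x,z')$ to $z$ has Jacobian bounded above and below. This proves (8). ∎
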